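# A SHORT CONVERGENCE PROOF FOR RESCALED PROXIMAL METHODS WITH GENERALIZED DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva, Eckstein, and Humes [*SIAM J. Optim.*, 12 (2001), pp. 238–261] studied a proximal method with separable generalized distances for maximal monotone variational inequalities over a box. They proved that its limit points are solutions, assuming a boundary condition on the distances, stepsizes that dominate their curvature, and conditions on the errors and on consecutive iterates. We give a short, self-contained proof with no added hypothesis. After the operator values are normalized into the unit ball, the theorem follows from one scalar estimate and the definition of maximal monotonicity. The same normalization gives a direct proof of their full convergence theorem for Bregman distances. This second proof applies to solvable problems over any closed convex set with nonempty interior, and to Bregman functions that need not be separable or twice differentiable. It requires summability conditions on the errors, and stepsizes that are bounded away from zero and, near the boundary, tend to infinity faster than the gradient of the Bregman function.

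**Key words.** proximal algorithms, variational inequalities, maximal monotone operators, Bregman distances, stepsize rules

**AMS subject classifications.** 90C25, 90C33

## 1. Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n$, and let $B=\{x\in\mathbb R^n \mid a_i\le x_i\le b_i,\ i=1,\dots,n\}$, where $-\infty\le a_i<b_i\le+\infty$. We are concerned with the problem

$$0\in T(x)+N_B(x), \tag{1.1}$$

where $N_B$ is the normal cone map of $B$, and with the inexact proximal recursion

$$e^{k+1}\in T(x^{k+1})+\operatorname{diag}(\alpha^k)^{-1}\nabla_1D(x^{k+1},x^k). \tag{1.2}$$

Here $D(x,y)=\sum_i d_i(x_i,y_i)$ is a generalized distance, $\nabla_1$ is the gradient in its first argument, $\alpha^k$ is a vector of stepsizes, and $e^{k+1}$ is an error.

Limit points on the boundary of $B$ are the obstacle in analyzing (1.2), because $\nabla_1D$ is singular there. Early results dealt with them by restricting the operator, for example to the paramonotone class [4], or by using a special distance [1]. Silva, Eckstein, and Humes [15] instead required the stepsizes to dominate the curvature of the $d_i$. Their main theorem [15, Theorem 2.6] states that, under the conditions recalled in section 2, every limit point then solves (1.1). From it they deduce a result on convex minimization [15, Theorem 3.7] and convergence of the whole sequence for separable Bregman distances [15, Theorem 4.10].

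Related later work includes the double regularizations of Silva and Eckstein [14] and the relative-error methods of Burachik and Dutta [2], which also dispense with paramonotonicity. More recently, Laude [9] has proved convergence for Legendre kernels given an interior solution and a coercivity condition, along with ergodic results without interiority. Orabona [11] handles boundary limit points with a constant stepsize, for a different entropic algorithm and smooth saddle functions. We know of no shorter published proof of [15, Theorem 2.6] than the original, and our comparisons are with that proof. We have not made a detailed comparison with the arguments of [2, 14].

The proof in [15] follows the vectors $\gamma^k\in T(x^k)$ produced by (1.2) through three stages. It finds the limiting signs of their coordinates by a case analysis, proves by contradiction that they are bounded, and finally appeals to outer semicontinuity of $T$. In section 2 we work with $\gamma^k/(1+\|\gamma^k\|)$. These vectors always have a limit point, and one inequality shows that its negative is normal to $B$. A single passage to the limit in the monotonicity inequality then finishes the proof. Boundedness of $\{\gamma^k\}$ along the subsequence comes out as a consequence. Such normalizations are classical in proofs of Fritz John multiplier rules [10] and in the theory of horizon limits [13, Chapter 3].

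Section 3 recovers the minimization result. Section 4 treats Bregman distances by an argument different from that of [15]. Near the boundary, the curvature rule makes the stepsize so large that the previous iterate drops out of the recursion in the limit. Convergence follows from this property without reference to coordinates or second derivatives.

To summarize, the paper provides

- a short proof of [15, Theorem 2.6], which also yields both of its supporting lemmas;
- a direct proof of [15, Theorem 4.10], which extends it to general closed convex sets with nonempty interior, nonseparable Bregman functions, and a weaker stepsize rule.

No result of [15] is used in our proofs. As in the theorems just cited, we analyze a given sequence of iterates. The solvability of the subproblems is a separate matter, treated in [15, Lemmas 3.2 and 4.3].

## 2. Fundamental analysis

We write $d_i'$ and $d_i''$ for the first and second derivatives of $d_i$ in its first argument, $[s]^+$ for $\max\{s,0\}$, and $\to_{\mathcal K}$ for convergence along an infinite set $\mathcal K\subseteq\mathbb N$.

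**ASSUMPTION 2.1.** *For $i=1,\dots,n$, the following hold:*

2.1.1. *$d_i$ is continuously differentiable on $(a_i,b_i)^2$. For each $y\in(a_i,b_i)$, the function $d_i(\cdot,y)$ is convex and minimized at $y$, and $d_i''(y,y)$ exists and is positive.*

2.1.2. *There are $\rho,\epsilon>0$ such that*
$$\rho\,|d_i'(x,y)|\le d_i''(y,y)\,|x-y|$$
*for all $x,y\in(a_i,b_i)$ satisfying either $y\le x<a_i+\epsilon$ with $a_i$ finite, or $b_i-\epsilon<x\le y$ with $b_i$ finite.*

These conditions are part of [15, Assumption 2.1]. That assumption also includes closedness, strict convexity, and essential smoothness, which make $d_i$ a barrier. From them we need only the fact that the iterates lie in $\operatorname{int}B$, so we include it in the statement of the method.

**RESCALING PROXIMAL METHOD FOR VARIATIONAL INEQUALITY (RPMVI)** [15].

1. **Initialization:** *Fix $c>0$ and $x^0\in\operatorname{int}B$.*
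2. **Iteration:** *For $k=0,1,\dots$, select stepsizes with*
$$\alpha_i^k\ge c\max\{1,d_i''(x_i^k,x_i^k)\},\qquad i=1,\dots,n, \tag{2.1}$$
*and find $x^{k+1}\in\operatorname{int}B$ and $e^{k+1}$ satisfying* (1.2).

For $k\ge1$, set

$$p_i^k\overset{\rm def}{=}\frac{d_i'(x_i^k,x_i^{k-1})}{\alpha_i^{k-1}},\qquad \gamma^k\overset{\rm def}{=}e^k-p^k\in T(x^k).$$

By Assumption 2.1.1, a nonzero $p_i^k$ has the sign of $x_i^k-x_i^{k-1}$. Note also that $x^1\in\operatorname{dom}T\cap\operatorname{int}B$. The remaining hypothesis is [15, Assumption 2.3].

**ASSUMPTION 2.2.** *For $i=1,\dots,n$, the following hold:*

2.2.1. *$|e_i^k|\le|p_i^k|+\beta_k$ for all $k\ge1$, where $\beta_k\to0$.*

2.2.2. *Whenever $x^k\to_{\mathcal K}\bar x$, either $\gamma_i^k\to_{\mathcal K}0$ or $x_i^{k-1}\to_{\mathcal K'}\bar x_i$ for some infinite $\mathcal K'\subseteq\mathcal K$.*

Replacing $\beta_k$ by $|\beta_k|$, we may take $\beta_k\ge0$.

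### 2.1. Convergence analysis

We begin with an observation that does not involve the algorithm.

**LEMMA 2.3.** *Let $C$ be closed and convex, with $\operatorname{dom}T\cap\operatorname{int}C\ne\emptyset$. Suppose that $\gamma^k\in T(x^k)$, $x^k\to\bar x\in C$, and $\gamma^k/(1+\|\gamma^k\|)\to g$. If $-g\in N_C(\bar x)$, then $\{\gamma^k\}$ converges to a point of $T(\bar x)\cap(-N_C(\bar x))$.*

*Proof.* We have $1/(1+\|\gamma^k\|)\to t\overset{\rm def}{=}1-\|g\|$. Dividing $\langle\gamma^k-w,x^k-z\rangle\ge0$ by $1+\|\gamma^k\|$ and taking limits gives

$$\langle g-tw,\ \bar x-z\rangle\ge0\qquad\text{whenever } w\in T(z). \tag{2.2}$$

By hypothesis, $\bar x$ minimizes $\langle g,\cdot\rangle$ over $C$. If $t=0$, then by (2.2) so does any $z\in\operatorname{dom}T\cap\operatorname{int}C$. This is impossible, since $\|g\|=1$ and a nonzero linear function has no interior minimizer. Hence $t>0$ and $\gamma^k\to g/t\in-N_C(\bar x)$. By (2.2) and the maximality of $T$, we have $g/t\in T(\bar x)$. ∎

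We can now prove the main theorem.

**THEOREM 2.4** (see [15, Theorem 2.6]). *Let $\{x^k\}$ be generated by the RPMVI under Assumptions* 2.1 *and* 2.2. *If $x^k\to_{\mathcal K}\bar x$, then $\bar x$ solves* (1.1). *Moreover, $\{\gamma^k\}_{\mathcal K}$ is bounded, and its limit points lie in $T(\bar x)\cap(-N_B(\bar x))$.*

*Proof.* Shrink $\mathcal K$ so that $\gamma^k/(1+\|\gamma^k\|)\to_{\mathcal K}g$. By Lemma 2.3, it is enough to show that $-g\in N_B(\bar x)$, that is, that $g_i<0$ only if $\bar x_i=b_i$, and $g_i>0$ only if $\bar x_i=a_i$. Reversing the $i$th axis preserves the hypotheses and exchanges these two claims, so we prove the first.

Suppose that $g_i<0$ and $\bar x_i<b_i$. Then $\gamma_i^k\not\to_{\mathcal K}0$, so by Assumption 2.2.2 both $x_i^k$ and $x_i^{k-1}$ tend to $\bar x_i$ along some $\mathcal K'\subseteq\mathcal K$. Assumption 2.2.1 gives

$$-\gamma_i^k\ =\ p_i^k-e_i^k\ \le\ p_i^k+|p_i^k|+\beta_k\ =\ 2[p_i^k]^++\beta_k. \tag{2.3}$$

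For large $k\in\mathcal K'$, the stepsize rule (2.1) gives

$$[p_i^k]^+\le\begin{cases}|d_i'(x_i^k,x_i^{k-1})|/c&\text{if }\bar x_i>a_i,\\[2pt] |x_i^k-x_i^{k-1}|/(\rho c)&\text{if }\bar x_i=a_i.\end{cases} \tag{2.4}$$

The second bound uses Assumption 2.1.2, which applies because $p_i^k>0$ forces $x_i^{k-1}<x_i^k$. Each bound tends to zero along $\mathcal K'$, the first because $d_i'$ is continuous and $d_i'(\bar x_i,\bar x_i)=0$. Dividing (2.3) by $1+\|\gamma^k\|$ and taking limits now yields $-g_i\le0$, a contradiction.

The same reasoning applies to every infinite subset of the original $\mathcal K$. Each such subset therefore has a subsequence along which $\gamma^k$ converges to a point of $T(\bar x)\cap(-N_B(\bar x))$, which proves the last assertion. ∎

Two ideas in this argument come from [15]: the cancellation of $d_i''$ in (2.4), and the use of monotonicity at an interior point. Inequality (2.3) replaces the separate contradiction arguments there for interior coordinates, for steps away from an endpoint, and for steps toward it. Inequality (2.2) replaces both the coordinatewise boundedness argument and the appeal to outer semicontinuity. The last assertion of Theorem 2.4 contains [15, Lemmas 2.4 and 2.5], so it can also take their place in the analysis of multiplier methods in [15, section 3.2].

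Incidentally, since (2.3) is used only after division by $1+\|\gamma^k\|$, the proof remains valid when $\beta_k$ in Assumption 2.2.1 is enlarged to $\beta_k(1+\|\gamma^k\|)$.

## 3. Rescaled proximal minimization

Let $f$ be a closed proper convex function. Then $T=\partial f$ is maximal monotone [12, Corollary 31.5.2], and Assumption 2.2 can be enforced by the following acceptance test from [15].

**ASSUMPTION 3.1.** *There are $\sigma\in[0,1]$ and nonnegative sequences $\{s_k\}$ and $\{\eta_k\}$, with $\sum_k s_k<\infty$ and $\eta_k\to0$, such that for all $i$ and all $k\ge1$,*
$$|e_i^k|\le\sigma|p_i^k|+\beta_k,\qquad \beta_k\overset{\rm def}{=}\min\{s_k/\|x^k-x^{k-1}\|,\ \eta_k\}.$$
*When $x^k=x^{k-1}$, we take $\beta_k=\eta_k$.*

The next proof condenses the descent argument of [15, section 3.1].

**THEOREM 3.2** (see [15, Theorem 3.7]). *Let $f$ be bounded below on $B$, and let $\{x^k\}$ be generated by the RPMVI with $T=\partial f$, under Assumptions* 2.1 *and* 3.1. *Every limit point of $\{x^k\}$ minimizes $f$ over $B$, and if one exists, then $f(x^k)\to\inf_Bf$. A limit point exists if some level set of $f$ on $B$ is nonempty and bounded.*

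*Proof.* Assumption 2.2.1 is immediate. By the sign property of $p_i^k$,

$$q_i^k\overset{\rm def}{=}\gamma_i^k(x_i^{k-1}-x_i^k)\ \ge\ (|p_i^k|-|e_i^k|)\,|x_i^k-x_i^{k-1}|\ \ge\ -s_k.$$

For $k\ge1$, let $F_k=f(x^k)+n\sum_{j>k}s_j$. These numbers are finite and bounded below, and for $k\ge2$ the subgradient inequality gives

$$F_{k-1}-F_k\ \ge\ \sum_{i=1}^n(q_i^k+s_k).$$

Every summand is nonnegative. Thus $\{F_k\}$ and $\{f(x^k)\}$ converge, and $q_i^k\to0$. Consequently $x_i^k-x_i^{k-1}\to0$ along any subsequence on which $|\gamma_i^k|$ is bounded away from zero, and Assumption 2.2.2 holds.

If $x^k\to_{\mathcal K}\bar x$, Theorem 2.4 shows that $\bar x$ minimizes $f$ over $B$ and that $\{\gamma^k\}_{\mathcal K}$ is bounded. Then

$$0\le f(x^k)-f(\bar x)\le\langle\gamma^k,x^k-\bar x\rangle\to_{\mathcal K}0,$$

which identifies the limit of $\{f(x^k)\}$. Finally, $\{x^k\}_{k\ge1}$ lies in a level set of $f$ on $B$, and all such sets are bounded if one is nonempty and bounded [12, Corollary 8.7.1]. ∎

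## 4. Bregman proximal methods for variational inequalities

We now replace $B$ by any closed convex set $C\subseteq\mathbb R^n$ with nonempty interior, and consider

$$0\in T(x)+N_C(x). \tag{4.1}$$

Of the preceding results, only Lemma 2.3 will be used. For $x\in C$ and $y\in\operatorname{int}C$, let

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,$$

where $h$ is a Bregman function in the following sense.

**ASSUMPTION 4.1.** *The function $h:C\to\mathbb R$ satisfies the following:*

4.1.1. *$h$ is continuous and strictly convex on $C$, and differentiable on $\operatorname{int}C$.*

4.1.2. *For each $x\in C$, the level sets of $D_h(x,\cdot)$ are bounded.*

4.1.3. *If $y^k\in\operatorname{int}C$ and $y^k\to y$, then $D_h(y,y^k)\to0$.*

The gradient $\nabla h$ is then monotone, and it is continuous on $\operatorname{int}C$ [12, Corollary 25.5.1].

**BREGMAN PROXIMAL METHOD (BPM).**

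1. **Initialization:** *Fix $c>0$ and $x^0\in\operatorname{int}C$.*
2. **Iteration:** *For $k=0,1,\dots$, select a scalar $\alpha_k\ge c$, and find $x^{k+1}\in\operatorname{int}C$ and $e^{k+1}$ such that*
$$\gamma^{k+1}\overset{\rm def}{=}e^{k+1}+\frac{\nabla h(x^k)-\nabla h(x^{k+1})}{\alpha_k}\in T(x^{k+1}). \tag{4.2}$$

**ASSUMPTION 4.2.** *The errors and stepsizes satisfy the following:*

4.2.1. *The series $\sum_k\alpha_k\|e^{k+1}\|$ and $\sum_k\alpha_k\langle e^{k+1},x^{k+1}\rangle$ converge.*

4.2.2. *If $x^k\to_{\mathcal K}\bar x$ with $\bar x$ on the boundary of $C$, then $(1+\|\nabla h(x^k)\|)/\alpha_k\to_{\mathcal K}0$.*

The first condition is Eckstein's error criterion [7], also used in [15]. It implies that $e^k\to0$. The second takes the place of the curvature rule. It makes $\nabla h(x^k)/\alpha_k$ negligible near the boundary, so that (4.2) becomes an inexact barrier subproblem with vanishing parameter $1/\alpha_k$. For earlier links between Bregman proximal methods and barrier trajectories, see [8].

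### 4.1. Convergence analysis

We first prove some known facts. Part (i) below is a version for bounded sequences of a result of Solodov and Svaiter [16, Theorem 2.4]. We obtain it from a midpoint inequality familiar in the theory of total convexity [3]. Part (ii) is the Fejér argument of [7].

**LEMMA 4.3.** *Let Assumption* 4.1 *hold.*

(i) *If $\{u^k\}\subset C$ and $\{v^k\}\subset\operatorname{int}C$ are bounded and $D_h(u^k,v^k)\to0$, then $u^k-v^k\to0$.*

(ii) *If $z$ solves* (4.1) *and $\{x^k\}$ is generated by the BPM under Assumption* 4.2.1, *then $\{D_h(z,x^k)\}$ converges, $\{x^k\}$ is bounded, and $x^{k+1}-x^k\to0$.*

*Proof.* (i) The gradient inequality at $v$, evaluated at $(u+v)/2$, gives

$$D_h(u,v)\ge h(u)+h(v)-2h\big(\tfrac{u+v}{2}\big).$$

The right side is continuous on $C\times C$ and positive when $u\ne v$. Hence every limit point $(u,v)$ of $\{(u^k,v^k)\}$ has $u=v$.

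(ii) Choose $w\in T(z)\cap(-N_C(z))$. Then $\langle\gamma^{k+1},x^{k+1}-z\rangle\ge\langle w,x^{k+1}-z\rangle\ge0$. Put $\delta_k=\alpha_k\langle e^{k+1},x^{k+1}-z\rangle$, so that $\sum_k\delta_k$ converges. Expanding the definition of $D_h$, as in the three-point identity of [5], we find

$$D_h(z,x^k)-D_h(z,x^{k+1})-D_h(x^{k+1},x^k)=\alpha_k\langle\gamma^{k+1}-e^{k+1},x^{k+1}-z\rangle\ge-\delta_k.$$

Thus $D_h(z,x^k)+\sum_{j\ge k}\delta_j$ is bounded below and decreases by at least $D_h(x^{k+1},x^k)\ge0$ at step $k$. It follows that $\{D_h(z,x^k)\}$ converges and $D_h(x^{k+1},x^k)\to0$. Assumption 4.1.2 and part (i) give the remaining claims. ∎

**THEOREM 4.4.** *Suppose that* (4.1) *has a solution. Under Assumptions* 4.1 *and* 4.2, *any sequence $\{x^k\}$ generated by the BPM converges to a solution of* (4.1).

*Proof.* By Lemma 4.3(ii), there is a set $\mathcal K$ along which $x^k$ and $x^{k+1}$ tend to a common limit $\bar x$, and $\gamma^{k+1}/(1+\|\gamma^{k+1}\|)$ tends to some $g$. For $y\in\operatorname{int}C$, the monotonicity of $\nabla h$ gives

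$$\begin{aligned}\langle\gamma^{k+1}-e^{k+1},x^{k+1}-y\rangle&=\frac1{\alpha_k}\langle\nabla h(x^k)-\nabla h(x^{k+1}),\,x^{k+1}-y\rangle\\ &\le\frac1{\alpha_k}\langle\nabla h(x^k)-\nabla h(y),\,x^{k+1}-y\rangle.\end{aligned}$$

If $\bar x\in\operatorname{int}C$, the middle expression tends to zero along $\mathcal K$, because $\nabla h$ is continuous at $\bar x$ and $\alpha_k\ge c$. Otherwise, the last expression tends to zero by Assumption 4.2.2. In either case, dividing by $1+\|\gamma^{k+1}\|$ and using $e^k\to0$ gives $\langle g,\bar x-y\rangle\le0$.

Since $\operatorname{int}C$ is dense in $C$, we have $-g\in N_C(\bar x)$. As $x^1\in\operatorname{dom}T\cap\operatorname{int}C$, Lemma 2.3 shows that $\bar x$ solves (4.1).

Now Lemma 4.3(ii) applies with $z=\bar x$, so $\{D_h(\bar x,x^k)\}$ converges. Its limit is zero by Assumption 4.1.3 applied along $\mathcal K$. Lemma 4.3(i) then gives $x^k\to\bar x$. ∎

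### 4.2. The curvature rule

It remains to show that the stepsize rule of [15] implies Assumption 4.2.2.

**COROLLARY 4.5** (see [15, Theorem 4.10]). *Let $C=B$, and suppose that* (1.1) *has a solution. Let $h(x)=\sum_ih_i(x_i)$, where each $h_i$ is finite and continuous on $[a_i,b_i]\cap\mathbb R$, is twice continuously differentiable with $h_i''>0$ on $(a_i,b_i)$, and has $|h_i'|\to\infty$ at finite endpoints. Suppose that the distances $d_i=D_{h_i}$ satisfy Assumption* 2.1.2, *and that Assumptions* 4.1.2, 4.1.3, *and* 4.2.1 *hold. If the BPM uses stepsizes*

$$\alpha_k\ge c\max\{1,h_1''(x_1^k),\dots,h_n''(x_n^k)\}, \tag{4.3}$$

*then $\{x^k\}$ converges to a solution of* (1.1).

*Proof.* Each $h_i$ is continuous and has a strictly increasing derivative, so Assumption 4.1.1 holds. To verify Assumption 4.2.2, let $x^k\to_{\mathcal K}\bar x$ with $\bar x$ on the boundary of $B$.

Consider an index $i$ with $\bar x_i=a_i$, and fix $s\in(a_i,b_i)$ with $s<a_i+\epsilon$. For large $k\in\mathcal K$ we have $x_i^k<s$, so Assumption 2.1.2 and (4.3) give

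$$0\le h_i'(s)-h_i'(x_i^k)\le\frac{h_i''(x_i^k)(s-x_i^k)}{\rho}\le\alpha_k\,\frac{s-a_i}{\rho c}.$$

Because $h_i'(x_i^k)\to_{\mathcal K}-\infty$, it follows that $\alpha_k\to_{\mathcal K}\infty$. Dividing by $\alpha_k$, letting $k\to\infty$ in $\mathcal K$, and then letting $s\searrow a_i$, we obtain $h_i'(x_i^k)/\alpha_k\to_{\mathcal K}0$. Indices with $\bar x_i=b_i$ are symmetric.

At least one index is of one of these two kinds, so $\alpha_k\to_{\mathcal K}\infty$. For all other indices, $\{h_i'(x_i^k)\}_{\mathcal K}$ is bounded. Hence Assumption 4.2.2 holds, and Theorem 4.4 applies. ∎

Every hypothesis of Corollary 4.5 is among those of [15, Theorem 4.10], so that theorem is recovered in full.

Theorem 4.4 also allows much smaller stepsizes than (4.3). Whenever $\|\nabla h\|\to\infty$ at the boundary of $C$, the rule $\alpha_k\ge c(1+\|\nabla h(x^k)\|^2)$ satisfies Assumption 4.2.2. For example, take $h(x)=\sum_ix_i\log x_i$ on $\mathbb R^n_+$ and let $m_k=\min_ix_i^k$. As $m_k\to0$, this rule asks for stepsizes of order $(\log m_k)^2$, whereas (4.3) asks for order $1/m_k$.
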